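\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal H}\newcommand{\cG}{\mathcal G}\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}\newcommand{\cM}{\mathcal M}\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}\newcommand{\E}{\mathbb E}\newcommand{\ep}{\varepsilon}
\newcommand{\Rad}{\mathfrak R}\newcommand{\bx}{\mathbf x}\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\sfat}{sfat}\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\conv}{conv}

\title{Differentially Private Nonparametric Regression\\ Under a Weaker Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

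\begin{document}
\maketitle

\begin{abstract}
Golowich (COLT 2021) proved that a bounded real-valued class $\cH$ can be learned privately up to excess error $O(\eta\cdot\sfat_\eta(\cH))$, where $\sfat_\eta$ is the sequential fat-shattering dimension. Thus $\cH$ is privately learnable when $\liminf_{\eta\downarrow0}\eta\cdot\sfat_\eta(\cH)=0$, and he asked whether this condition can be relaxed. We show that both statements remain true, with a proper learner, when $\sfat_\eta$ is replaced by a smaller parameter: the \emph{branching dimension} $\br_\eta$, which counts only those splits of the class that can be made arbitrarily wide. For online learnable classes it also suffices that the dual class satisfy the new condition. The condition does not restrict the growth of $\sfat_\eta$ at all. We construct classes with $\br_\eta\le3$ at every scale, all of whose uniform approximations have sequential fat-shattering dimension exceeding any prescribed function of $\eta$. The learner selects from a data-independent tower of averages of hypotheses.
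\end{abstract}

\section{Introduction}
A differentially private learner \cite{DMNS06} must output an accurate hypothesis while revealing little about any one training example. For binary classification the classes that admit such a learner are known: they are the online learnable classes, that is, those of finite Littlestone dimension \cite{ALMM19,BLM20}. This paper concerns regression, where labels are real numbers and the class need not have any parametric form.

A class $\cH\subset[-1,1]^\cX$ is online learnable exactly when its sequential fat-shattering dimension $\sfat_\eta(\cH)$ is finite for all $\eta>0$ \cite{RST15}. Jung, Kim and Tewari \cite{JKT20} showed that this is necessary for private learnability. In the other direction, Golowich \cite{Gol21} gave an improper private learner which, for $d=\sfat_\eta(\cH)$, attains excess error $O(\eta(d+1))$ from $2^{\tilde O(d)}/(\ep\eta^4)$ samples. This error can be made arbitrarily small under the growth condition $\liminf_{\eta\downarrow0}\eta\cdot\sfat_\eta(\cH)=0$. The condition is restrictive, failing already for Lipschitz functions on an interval, and \cite{Gol21} asks whether it can be relaxed.

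\subsection{Results}
We show that only part of the sequential fat-shattering dimension has to be paid for in error. The rest can be paid for in samples.

The dimension $\sfat_\eta(\cH)$ is the depth to which $\cH$ can be split recursively into two subclasses that are separated by $\eta$ at some point. Let $\br_{\eta,T}(\cH)$ be the depth to which it can be split into $T$ pairwise separated subclasses (Definition~\ref{def:br}), and put $\br_\eta(\cH):=\min_{T\ge2}\br_{\eta,T}(\cH)$. Then
\[
\br_\eta(\cH)\le\br_{\eta,T}(\cH)\le\br_{\eta,2}(\cH)=\sfat_\eta(\cH),
\]
and these quantities are finite or infinite together. For a distribution $Q$ on $\cX\times[-1,1]$, write $\err_Q(h):=\E_{(x,y)\sim Q}|h(x)-y|$.

\begin{theorem}[Private proper regression; special case of Theorem~\ref{thm:main}]\label{thm:intro}
Let $\cH\subset[-1,1]^\cX$, let $\ep,\delta,\eta,\beta\in(0,1)$, and let $T\ge2$. Suppose $d:=\sfat_\eta(\cH)<\infty$, and let $k:=\br_{\eta,T}(\cH)$. For some
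\[
n=\frac{(d+2)^{O(\sqrt{k+1})}}{\ep\eta^2}\cdot\log\frac{T}{\eta\beta\delta},
\]
there is an $(\ep,\delta)$-differentially private algorithm that takes $n$ i.i.d.\ samples from any $Q$ and outputs $\hat h\in\cH$ such that, with probability at least $1-\beta$,
\[
\err_Q(\hat h)\le\inf_{h\in\cH}\err_Q(h)+O(\eta\cdot(k+1)).
\]
\end{theorem}

The case $T=2$ contains the main theorem of \cite{Gol21}, now with a proper learner and $2^{\tilde O(\sqrt d)}$ in place of $2^{\tilde O(d)}$. Our main interest is in large $T$, which gives new criteria for learnability. Below, $\mathcal N_\infty(\cH,\eta,m)$ is the sequential covering number on trees of depth $m$, and $\cH^*:=\{h\mapsto h(x):x\in\cX\}$ is the dual class.

\begin{corollary}\label{cor:growth}
Each of the following implies that $\cH$ is privately learnable. The first two give a proper learner.
\begin{enumerate}
\item $\liminf_{\eta\downarrow0}\eta\cdot\br_\eta(\cH)=0$.
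\item $\mathcal N_\infty(\cH,\eta,m)\le C(\eta)\,m^{\kappa(\eta)}$ for all $\eta,m$, where $\liminf_{\eta\downarrow0}\eta\cdot\kappa(\eta)=0$ and $C(\eta)<\infty$ is arbitrary.
\item $\cH$ is online learnable and $\liminf_{\eta\downarrow0}\eta\cdot\br_\eta(\cH^*)=0$.
\end{enumerate}
\end{corollary}

Besides the classes of \cite{Gol21}, this covers every class that is totally bounded in the supremum norm, such as a H\"older ball of any smoothness on a cube. It also covers Lipschitz functions of bounded $L_1$-norm on all of $\mathbb R^p$. Those examples can also be handled by discretizing the class first and then applying earlier results. The next theorem shows that Corollary~\ref{cor:growth} cannot be obtained that way in general.

\begin{theorem}[Separation]\label{thm:sep}
For every nonincreasing $\phi:(0,1)\to(0,\infty)$ there is a countable class $\cH\subset[-1,1]^\cX$ such that:
\begin{enumerate}
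\item $\br_\eta(\cH)\le3$ for all $\eta>0$.
\item If $\cG\subset[-1,1]^\cX$ contains a function within sup-norm distance $1/2$ of each $h\in\cH$, then $\sfat_\eta(\cG)\ge\phi(\eta)$ for all $\eta\le1/32$.
\end{enumerate}
\end{theorem}

\paragraph{Techniques: towers of averages}
Before seeing any data we build classes $\cH=\cF_0,\cF_1,\cF_2,\dots$ such that every large, well-spaced subset of $\cF_i$ has an average close to $\cF_{i+1}$. The learner runs an exponential mechanism on nets of these classes, with a bonus of order $\eta$ per level. Only boundedly many candidates can be nearly optimal, since otherwise their average would lead to a better candidate one level higher. This gives privacy. The error is the total bonus, so it remains to bound the height of the tower by $O(k+1)$.

For this we attach to each function at level $i$ a \emph{certificate}. This is a distribution on hypotheses that is concentrated near the function at each point, and whose non-negligible subsets all have branching dimension at least $i$. Averaging makes certificates less concentrated, and a difference between two functions is useful only if it exceeds the spread of their certificates. Conditioning restores concentration, but each use of it multiplies the sample size. We balance these two costs with a recursive schedule. Unlike the filtering procedure of \cite{Gol21}, the construction gives a bonus only for wide splits.

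\subsection{Related work}
\paragraph{Private learning of general classes}
The closest work is \cite{Gol21}, from which we take the idea of giving up $O(\eta)$ in error for each unit of dimension gained. For binary classes, the sample complexity was shown to be polynomial in the Littlestone dimension in \cite{GGKM21}, also for proper learning. It was improved in \cite{Lyu25} and made nearly linear by Moran and Yan \cite{MY26}. Moran and Yan add a rank bonus to the exponential mechanism \cite{MT07} and show that overwhelming majorities raise the rank. Our towers are a real-valued version of that idea. Restricting the mechanism to nearly optimal candidates follows the large margin mechanism \cite{CHS14}. For partial classes and infinite label sets, online learnability does not imply private learnability \cite{MSY26}. Theorem~\ref{thm:sep} is in the spirit of the lower bounds for disambiguating partial classes in \cite{AHHM21,MSY26}.

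\paragraph{Ranks and sequential complexities}
The branching dimension is a margin version of Shelah's local ranks \cite{She90}, among which the Littlestone dimension is the $2$-rank. The exponent $\kappa(\eta)$ is analogous to thicket density \cite{Bha17}. Concentrated distributions correspond to the good sets of Malliaris and Shelah \cite{MS14}; see \cite{CT26} for real-valued stable regularity. Our recursive schedule is modeled on the binomial transforms of Bentley and Saxe \cite{BS80}. The dual criterion combines our private optimizer with a standard game between an online learner and a private distinguisher \cite{HR10,BoLM20}.

\subsection{Overview of the paper}
Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:br} defines the branching dimension. Section~\ref{sec:cert} introduces certificates, Section~\ref{sec:tower} builds the tower, and Section~\ref{sec:learn} gives the learner. Section~\ref{sec:concl} discusses limitations. Complete proofs are in the appendix.

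\section{Preliminaries}\label{sec:prelim}
\subsection{PAC learning and differential privacy}
As in \cite{Gol21}, $\cX$ and $\cH$ are countable and nonempty. We write $\conv\cG$ for the set of finite convex combinations of $\cG$. All distributions on function classes are finitely supported, and $\mu_U$ denotes $\mu$ conditioned on $U$.

Two datasets are \emph{neighbors} if they differ in one example. An algorithm $\mathcal A$ is \emph{$(\ep,\delta)$-differentially private} if $\Pr[\mathcal A(S)\in\mathcal E]\le e^\ep\Pr[\mathcal A(S')\in\mathcal E]+\delta$ for all neighbors $S,S'$ and all events $\mathcal E$. The class $\cH$ is \emph{privately learnable} if, for all $\ep,\delta,\alpha,\beta\in(0,1)$, some such algorithm has excess error at most $\alpha$ with probability $1-\beta$ for every $Q$, using a number of samples that is $\delta^{-o(1)}$ for fixed $\ep,\alpha,\beta$. A learner is \emph{proper} if its output lies in $\cH$.

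\subsection{Sequential fat-shattering dimension}
An $\cX$-valued tree of depth $m$ is a sequence of maps $\bx_t:\{\pm1\}^{t-1}\to\cX$, $t\le m$. For $\omega\in\{\pm1\}^m$ write $\bx_t(\omega):=\bx_t(\omega_1,\dots,\omega_{t-1})$. A class $\cG$ \emph{$\eta$-shatters} $\bx$ if there is a real-valued tree $\bs$ such that for each $\omega$, some $f\in\cG$ satisfies $\omega_t(f(\bx_t(\omega))-\bs_t(\omega))\ge\eta/2$ for all $t$. The largest depth of such a tree is $\sfat_\eta(\cG)$, and $\sfat_\eta(\emptyset):=-1$.

An \emph{$\eta$-cover} of $\cG$ on $\bx$ is a set of real-valued trees such that for each $f\in\cG$ and each $\omega$, some member $\bv$ has $|\bv_t(\omega)-f(\bx_t(\omega))|\le\eta$ for all $t$. The number $\mathcal N_\infty(\cG,\eta,m)$ is the size of the smallest cover, maximized over $\bx$ of depth $m$. The sequential Rademacher complexity is
\[
\Rad_m(\cG):=\sup_\bx\ \E_\omega\sup_{f\in\cG}\frac1m\sum_{t\le m}\omega_tf(\bx_t(\omega)).
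\]
The next lemma collects real-valued forms of known facts \cite{MS14,BPS09,RST15}.

\begin{lemma}\label{lem:soa}
Let $\cG\subset[-1,1]^\cX$ be nonempty with $\sfat_\eta(\cG)\le d$.
\begin{enumerate}
\item[(a)] For every distribution $\mu$ on $\cG$ and every $\tau\in(0,1)$, there are $U\subset\cG$ and $c:\cX\to[-1,1]$ such that $\mu(U)\ge(\tau/2)^d$ and $\mu_U\{f:|f(x)-c(x)|\ge\eta\}\le\tau$ for all $x$.
\item[(b)] For every $\bx$ of depth $m$ there is a set of at most $(2m+1)^d$ trees with values in $[-1,1]$ such that for each $f\in\cG$ and each $\omega$, some member $\bv$ has $|\bv_t(\omega)-f(\bx_t(\omega))|\le\eta$ for all but at most $d$ values of $t$.
\item[(c)] $\Rad_m(\cG)\le\eta+4\sqrt{d\ln(2m+1)/m}$.
\end{enumerate}
\end{lemma}

We also use the standard Rademacher bound and contraction lemma \cite[Theorem 3.3 and Lemma 5.7]{MRT18}. The ordinary Rademacher complexity of $\conv\cH$ equals that of $\cH$ and is at most $\Rad_n(\cH)$. Hence, with probability at least $1-\beta/2$ over $S\sim Q^n$, the empirical error $\err_S$ satisfies
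\begin{equation}\label{eq:uc}
\sup_{g\in\conv\cH}|\err_Q(g)-\err_S(g)|\le2\Rad_n(\cH)+\sqrt{2\ln(4/\beta)/n}.
\end{equation}

\section{The branching dimension of real-valued classes}\label{sec:br}
Two classes are \emph{$\gamma$-separated at $x$} if, for some $s\in\mathbb R$, every function in one of them has $f(x)\ge s+\gamma/2$ and every function in the other has $f(x)\le s-\gamma/2$. They are \emph{$\gamma$-separated} if this holds at some $x$.

\begin{definition}[Branching dimension]\label{def:br}
Fix $\gamma>0$ and an integer $T\ge2$. We have $\br_{\gamma,T}(\cG)\ge0$ if $\cG$ is nonempty. We have $\br_{\gamma,T}(\cG)\ge t+1$ if $\cG$ has $T$ pairwise $\gamma$-separated subclasses, each with $\br_{\gamma,T}\ge t$. The dimension is the supremum of the $t$ obtained in this way, and it is $-1$ for the empty class.
\end{definition}

Equivalently, $\br_{\gamma,T}(\cG)\ge t$ if there is a \emph{witness} $(f_w)_{w\in[T]^t}$ in $\cG$: for each word $v$ of length less than $t$ and each $i\ne j$, the sets $\{f_w:w\text{ extends }vi\}$ and $\{f_w:w\text{ extends }vj\}$ are $\gamma$-separated at some point $x_{v,\{i,j\}}$. The dimension is monotone in $\cG$ and nonincreasing in $\gamma$ and $T$, and $\br_{\gamma,2}=\sfat_\gamma$.

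\begin{lemma}\label{lem:br}
\begin{enumerate}
\item[(a)] If $k=\br_{\gamma,T}(\cG)$ is finite, then $\sfat_\gamma(\cG)<(k+1)\lceil\log_2T\rceil$.
\item[(b)] $\br_{\gamma,2T}(\cG\cup\cG')\le\max\{\br_{\gamma,T}(\cG),\br_{\gamma,T}(\cG')\}$.
\item[(c)] If $\cG\ne\emptyset$ and $\mathcal N_\infty(\cG,\eta,m)\le Cm^\kappa$ for all $m$, then $\br_{3\eta}(\cG)\le2\kappa$.
\end{enumerate}
\end{lemma}

We can now verify the examples from the introduction. If $\cH$ is totally bounded in the supremum norm, then for large $T$ it has no $T$ pairwise separated functions. So $\br_\eta(\cH)=0$.

Next, suppose $\cH$ consists of $1$-Lipschitz functions on $\mathbb R^p$ of $L_1$-norm at most $1$. If two subclasses of $\cH^*$, viewed as sets of points, are $\eta$-separated at $h$, then one of them lies in $\{|h|\ge\eta/2\}$. That set contains only $O_p(\eta^{-p-1})$ points at pairwise distance at least $\eta$, so its branching dimension is at most $0$ once $T$ exceeds this number. Thus $\br_\eta(\cH^*)\le1$.

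\section{Certificates: stacking and recentering}\label{sec:cert}
From now on fix $0<\eta\le\gamma<1$ and integers $T\ge2$ and $A,B\ge1$. Assume $d:=\sfat_\eta(\cH)<\infty$, and put
\[
\rho:=14\eta,\qquad\Delta:=\gamma+2A\rho,\qquad P:=\binom{A+B}{A}\ge A+1.
\]
Let $\cM_j$ be the set of means $\E_{h\sim\nu}h$ of those distributions $\nu$ on $\cH$ that have $\mathrm{Var}_{h\sim\nu}(h(x))\le72j\eta^2$ for all $x$. Thus $\cH=\cM_0\subset\cM_1\subset\cdots$. These averages have small dimension at a scale that does not depend on $A$.

\begin{lemma}\label{lem:means}
$D:=\sfat_{6\eta}(\cM_A)=O\big(A^2d\log(2A(d+1))\big)$.
\end{lemma}

We write $K:=3(D+1)$.

\begin{definition}[Certificate]
A function $g:\cX\to[-1,1]$ is \emph{$(t,\theta,r,\tau)$-certified over $\cG$} if there is a distribution $\mu$ on $\cG$ such that:
\begin{enumerate}
\item[(C1)] $\mu\{f:|f(x)-g(x)|>r\}\le\tau$ for every $x\in\cX$;
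\item[(C2)] every $U\subset\cG$ with $\mu(U)>\tau$ has $\br_{\theta,T}(U)\ge t$.
\end{enumerate}
\end{definition}

A certificate stays valid when the margin $\theta>0$ decreases or when $r$ or $\tau$ increases. Each $g\in\cG$ is $(0,\theta,0,0)$-certified by its point mass. We use two operations on certificates. The first adds their dimensions, at a cost in margin and radius.

\begin{lemma}[Stacking]\label{lem:stack}
Suppose $g$ is $(t,\theta+2r',r,\tau)$-certified over $\cG'$, and every member of $\cG'$ is $(t',\theta,r',\tau')$-certified over $\cG$. Then $g$ is $(t+t',\ \theta,\ r+r',\ \tau+(tT+1)\tau')$-certified over $\cG$.
\end{lemma}

The second resets the radius to $\rho$, at a cost in the last parameter.

\begin{lemma}[Recentering]\label{lem:recenter}
Let $\cG\subset\cM_j$ with $j\le A$, and let $R\ge2/\eta$. Suppose a distribution $\mu$ on $\cG$ satisfies (C2) with parameters $t$, $\theta$ and $\tau=R^{1-K}$. Then there is a function $\mathtt{Recenter}(\mu,R)\in\cM_{j+1}\cap\conv(\operatorname{supp}\mu)$ that is $(t,\theta,\rho,R^{-2})$-certified over $\cG$.

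If $\mu$ also satisfies (C1) for $g$, $r$ and $\tau=R^{1-K}$, then $\|\mathtt{Recenter}(\mu,R)-g\|_\infty\le r+\rho$.
\end{lemma}

\section{The \texttt{BuildTower} algorithm: bounding the number of levels}\label{sec:tower}
Call a set of functions \emph{spaced} if its members are at pairwise sup-norm distance greater than $\Delta$.

\begin{definition}[Tower]
A \emph{tower} over $\cG$ of height $p\ge1$ and width $M$ is a sequence of possibly empty classes $\cF_0=\cG$ and $\cF_1,\dots,\cF_p\subset\conv\cG$ with the following property. For each $i<p$ and each spaced $G\subset\cF_i$ with $|G|\ge M$, there are $g\in\conv G$ and $g'\in\cF_{i+1}$ with $\|g-g'\|_\infty\le2\Delta$. When $i=p-1$ we require $g'=g$.
\end{definition}

\noindent\textbf{Algorithm 1: $\mathtt{BuildTower}(\cG,a,b,R)$.}
\begin{enumerate}
\item If $a=0$ or $b=1$, let $\cG'$ consist of the functions $\mathtt{Recenter}(\mathrm{Unif}(G),R)$, for all spaced $G\subset\cG$ with $|G|=R^K$. The \emph{lower part} is the sequence $(\cG,\cG')$. If $a=0$, return it.
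\item If $a\ge1$ and $b\ge2$, compute $\mathtt{BuildTower}(\cG,a,b-1,R^K)$. Replace each function $g$ in its top level by $\mathtt{Recenter}(\mu_g,R)$, where $\mu_g$ is the certificate of $g$ from Lemma~\ref{lem:tower}. The resulting sequence is the lower part, and $\cG'$ is its top level.
\item Compute $\mathtt{BuildTower}(\cG',a-1,b,R)$. Return the lower part followed by levels $1,2,\dots$ of this tower.
\end{enumerate}

\begin{lemma}\label{lem:tower}
Let $0\le a\le A$, $1\le b\le B$ and $\cG\subset\cM_{A-a}$, and let $R\ge PT/\eta$ be an integer. Then $\mathtt{BuildTower}(\cG,a,b,R)$ returns a tower over $\cG$ of height $\binom{a+b}{a}$ and width $R^{K^b}$. Every function at level $i$ is
\[
\big(i,\ \Delta-2a\rho,\ (a+1)\rho,\ (a+1)/R\big)\text{-certified over }\cG.
\]
\end{lemma}

In particular, a function at the top level of $\mathtt{BuildTower}(\cH,A,B,R)$ would certify that $\br_{\gamma,T}(\cH)\ge P$, since $(A+1)/R<1$. So if $P>\br_{\gamma,T}(\cH)$, \emph{the top level $\cF_P$ is empty}.

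\section{Putting it all together with \texttt{TowerLearn}}\label{sec:learn}
Assume $P>\br_{\gamma,T}(\cH)$. The algorithm below applies to any objective $L_S:\conv\cH\to\mathbb R$ that is convex and $1$-Lipschitz in the supremum norm, and that changes pointwise by at most $2/N$ between neighboring datasets. For learning we take $L_S=\err_S$ and $N=n$.

\medskip
\noindent\textbf{Algorithm 2: \texttt{TowerLearn}.}
\begin{enumerate}
\item Independently of $S$, compute $(\cF_0,\dots,\cF_P)=\mathtt{BuildTower}(\cH,A,B,R)$ together with its certificates. Fix a maximal spaced subset $\cC_i$ of each $\cF_i$.\footnote{Each $\cC_i$ is countable, since $\conv\cH$ is separable in the supremum norm.}
\item For $i<P$ and $g\in\cC_i$, set $q_S(g,i):=L_S(g)-5\Delta i$. Let $q_S^*:=\inf q_S$ and $\cC(S):=\{(g,i):q_S(g,i)\le q_S^*+\Delta\}$.
\item Draw $(\hat g,\hat\imath)\in\cC(S)$ with probability proportional to $\exp(-\ep Nq_S(\hat g,\hat\imath)/4)$.
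\item Draw $\hat h\in\cH$ from the certificate of $\hat g$ at level $\hat\imath$, and output it.
\end{enumerate}

\begin{lemma}[Private minimization]\label{lem:min}
The set $\cC(S)$ is finite and nonempty, and we always have $L_S(\hat g)\le\inf_{h\in\cH}L_S(h)+5P\Delta$. For $\ep,\delta\in(0,1)$, the pair $(\hat g,\hat\imath)$ is $(\ep,\delta)$-differentially private provided that
\begin{equation}\label{eq:N}
N\ge\frac{8}{\ep\Delta}\Big(K^B\ln R+\ln\frac{2P}\delta\Big).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $0<\eta\le\gamma<1$ and $\ep,\delta,\beta\in(0,1)$, and suppose $d=\sfat_\eta(\cH)<\infty$. Let $T\ge2$ and $A,B\ge1$ be integers with $P=\binom{A+B}{A}>\br_{\gamma,T}(\cH)$. Set $\Delta=\gamma+28A\eta$ and $R=\lceil2PT/(\eta\beta)\rceil$, and let $K=\tilde O(A^2(d+1))$ be as in Section~\ref{sec:cert}.

If $N=n$ satisfies \eqref{eq:N}, then \texttt{TowerLearn} is $(\ep,\delta)$-differentially private. For every $Q$, with probability at least $1-\beta$, its output $\hat h\in\cH$ satisfies
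\[
\err_Q(\hat h)\le\inf_{h\in\cH}\err_Q(h)+6P\Delta+16\sqrt{\frac{d\ln(2n+1)}n}+3\sqrt{\frac{\ln(4/\beta)}n}.
\]
\end{theorem}

Write $k=\br_{\gamma,T}(\cH)$. If we fix one of $A,B$ and take the other as small as possible, then $P=O(k+1)$, with a constant depending on the fixed value. This gives the following tradeoffs. The first row with $A=2$ is Theorem~\ref{thm:intro}.
\[
\begin{array}{l|c|c}
\text{parameters}&\text{error term }P\Delta&\text{factor }K^B\text{ in \eqref{eq:N}}\\\hline
\gamma=\eta,\ A\text{ fixed}&O(\eta(k+1))&(d+2)^{O((k+1)^{1/A})}\\
\gamma=\eta,\ B\text{ fixed}&O(\eta(k+1)^{1+1/B})&\tilde O((k+1)^2(d+1)^B)\\
\eta=\gamma/(k+1),\ B=1&O(\gamma(k+1))&\tilde O((k+1)^2(d+1))
\end{array}
\]
In the last row $d$ is measured at the finer scale $\gamma/(k+1)$.

Applying Lemma~\ref{lem:min} to the dual class instead gives the following.

\begin{theorem}\label{thm:dual}
Let $\ep,\delta,\eta,\beta\in(0,1)$, and suppose $\sfat_\eta(\cH)$ and $k^*:=\br_\eta(\cH^*)$ are finite. There is an $(\ep,\delta)$-differentially private improper learner with excess error $O(\eta(k^*+1))$ with probability $1-\beta$. It uses $O_{\cH,\eta}\big(\ep^{-1}\log^2(2/(\ep\delta\beta))\big)$ samples.
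\end{theorem}

\section{Conclusion and future work}\label{sec:concl}
We showed that the growth condition of \cite{Gol21} need only be imposed on the branching dimension, either of the class or, for online learnable classes, of its dual.

The new conditions are sufficient but not necessary. Linear functions on the unit ball of an infinite-dimensional Hilbert space have primal and dual branching dimension $\Omega(\eta^{-2})$, yet they admit dimension-independent private learners \cite{JT14}. It would be interesting to find one combinatorial condition that covers both cases.

Our sample bounds are polynomial in both $k$ and $d$ only if we either allow error $\eta(k+1)^{1+c}$, for a fixed $c>0$, or measure $d$ at a finer scale. We make no claim that they are optimal.

\begin{thebibliography}{GGKM21}\small
\bibitem[AHHM21]{AHHM21} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
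\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem[Bha17]{Bha17} S. Bhaskar. Thicket density. arXiv:1702.03956.
\bibitem[BLM20]{BLM20} M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
\bibitem[BoLM20]{BoLM20} O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. NeurIPS 2020.
\bibitem[BPS09]{BPS09} S. Ben-David, D. P\'al, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
\bibitem[BS80]{BS80} J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms}, 1980.
\bibitem[CHS14]{CHS14} K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS 2014.
\bibitem[CT26]{CT26} G. Conant, C. Terry. Quantitative analytic stable regularity. arXiv:2607.21762.
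\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[GGKM21]{GGKM21} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
\bibitem[Gol21]{Gol21} N. Golowich. Differentially private nonparametric regression under a growth condition. COLT 2021; arXiv:2111.12786.
\bibitem[HR10]{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem[JKT20]{JKT20} Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS 2020.
\bibitem[JT14]{JT14} P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML 2014.
\bibitem[Lyu25]{Lyu25} X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076.
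\bibitem[MRT18]{MRT18} M. Mohri, A. Rostamizadeh, A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem[MS14]{MS14} M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. \emph{Trans. AMS}, 2014.
\bibitem[MSY26]{MSY26} S. Moran, A. Shlimovich, C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889.
\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[MY26]{MY26} S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
\bibitem[RSS12]{RSS12} A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS 2012.
\bibitem[RST15]{RST15} A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 2015.
\bibitem[She90]{She90} S. Shelah. \emph{Classification Theory}, 2nd ed. North-Holland, 1990.
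\end{thebibliography}

\appendix
\section{Proofs for Sections \ref{sec:prelim} and \ref{sec:br}: dimensions}

\begin{proof}[Proof of Lemma \ref{lem:soa}]
For nonempty $U\subset\cG$ and $x\in\cX$, let $s^*\in[-1,1]$ be the supremum of the $s$ for which $\{f\in U:f(x)\ge s\}$ has the same $\sfat_\eta$ as $U$. Put $c_U(x):=\max\{s^*-\eta/2,-1\}$. Call
\[
\{f\in U:f(x)\ge c_U(x)+\eta\}\quad\text{and}\quad\{f\in U:f(x)\le c_U(x)-\eta\}
\]
the two \emph{sides} of $U$ at $x$. Both have smaller $\sfat_\eta$ than $U$. For the first this follows from the definition of $s^*$. The second is empty if $c_U(x)=-1$. Otherwise it is $\eta$-separated from $\{f\in U:f(x)\ge s^*-\eta/2\}$, which has full dimension, and two separated subclasses cannot both have full dimension.

(a) Start with $U=\cG$. While some side of $U$ has $\mu_U$-mass above $\tau/2$, replace $U$ by that side. This happens at most $d$ times. Take $c=c_U$ for the final $U$.

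(b) An expert is specified by at most $d$ marked times and a choice of side at each, so there are at most $(2m+1)^d$ experts. An expert starts with $U=\cG$ and predicts $c_U(\bx_t(\omega))$ at time $t$, or $0$ if $U$ is empty. After a marked time it replaces $U$ by the chosen side. Given $f$ and $\omega$, successively mark the times at which the prediction errs by at least $\eta$, choosing the side that contains $f$. Each mark lowers the dimension, so there are at most $d$ marks.

(c) We may assume $d\le m$. By (b) and the maximal inequality for sub-Gaussian variables, $\Rad_m\le\eta+2d/m+\sqrt{2d\ln(2m+1)/m}$. This implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:br}]
(a) Let $j=\lceil\log_2T\rceil$. If $\sfat_\gamma(\cG)\ge(t+1)j$, the first $j$ levels of a shattered tree give $2^j\ge T$ pairwise separated subclasses with $\sfat_\gamma\ge tj$. By induction on $t$, $\br_{\gamma,T}(\cG)\ge t+1$.

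(b) We show by induction that a set $U\subset\cG\cup\cG'$ with $\br_{\gamma,2T}(U)\ge t$ meets $\cG$ or $\cG'$ in a set with $\br_{\gamma,T}\ge t$. This is clear for $t=0$. For the inductive step, apply the hypothesis to each of the $2T$ subclasses, and keep $T$ for which the same alternative holds.

(c) Take a witness $(f_w)_{w\in[T]^t}$ with margin $3\eta$ and $t\ge1$. Build a tree consisting of $t$ rounds of depth $T^2$. In a round with current prefix $v$, the first $\binom T2$ nodes query all the points $x_{v,\{i,j\}}$, regardless of the signs. The remaining signs of the round encode the next letter.

To $w$ associate the path that has sign $+1$ at the query nodes and encodes $w$ elsewhere. For $w\ne w'$, the two paths share a node at which $f_w$ and $f_{w'}$ differ by at least $3\eta$. So no member of an $\eta$-cover serves both, and $T^t\le C(tT^2)^\kappa$. If $t\le\br_{3\eta}(\cG)$ this holds for every $T$, which forces $t\le2\kappa$.
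\end{proof}

\section{Proofs for Section \ref{sec:cert}: certificates}

\begin{proof}[Proof of Lemma \ref{lem:means}]
Let $\cM_A$ $6\eta$-shatter a tree $\bx$ of depth $m\ge1$, with thresholds $\bs$. It suffices to prove $m\le3528A^2d\ln(2m+1)$, and we may assume $m\ge84Ad$. Let $\ell=21A\eta$, and let $\psi$ be the projection of $\mathbb R$ onto $[-\ell,\ell]$. It is odd, nondecreasing and $1$-Lipschitz, and $\psi(y)\ge y-y^2/(4\ell)$.

Fix a path $\omega$, and write $x_t,s_t$ for the values along it. Let $g=\E_\nu h\in\cM_A$ realize the path. For $h\sim\nu$,
\[
\omega_t(h(x_t)-s_t)\ge Y_t:=3\eta+\omega_t(h(x_t)-g(x_t)),\qquad\E Y_t=3\eta,\qquad\E Y_t^2\le81A\eta^2.
\]
Hence $\E\psi(Y_t)\ge2\eta$, and some $h\in\cH$ has $\sum_t\omega_t\psi(h(x_t)-s_t)\ge2\eta m$. By Lemma~\ref{lem:soa}(b), one of at most $(2m+1)^d$ fixed trees $\bv$ then satisfies
\[
\sum_t\omega_t\psi(\bv_t(\omega)-\bs_t(\omega))\ge\eta m-2\ell d\ge\eta m/2.
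\]
For fixed $\bv$ and uniform $\omega$, Azuma's inequality bounds the probability of this event by $\exp(-m/(3528A^2))$. These events cover all paths, so a union bound proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stack}]
Let $\mu'$ certify $g$, and let $\nu_{f'}$ certify $f'\in\cG'$. Put $\mu=\sum_{f'}\mu'(f')\nu_{f'}$. Property (C1) follows from the triangle inequality and a union bound.

For (C2), let $\sigma=(tT+1)\tau'$ and suppose $\mu(U)>\tau+\sigma$. The set $U'=\{f':\nu_{f'}(U)>\sigma\}$ satisfies $\mu(U)\le\mu'(U')+\sigma$. So $\mu'(U')>\tau$, and $U'$ contains a witness $(f_w)_{w\in[T]^t}$ with margin $\theta+2r'$.

Let $X_w$ consist of the points $x_{v,\{i,j\}}$ for which $w$ extends $vi$. There are at most $tT$ of them. Define
\[
U_w:=\{f\in U:|f(x)-f_w(x)|\le r'\text{ for all }x\in X_w\}.
\]
Then $\nu_{f_w}(U_w)>\sigma-tT\tau'=\tau'$, so $\br_{\theta,T}(U_w)\ge t'$. The union of the $U_w$ over extensions of $vi$ is $\theta$-separated at $x_{v,\{i,j\}}$ from the union over extensions of $vj$. Induction from the leaves to the root gives $\br_{\theta,T}(U)\ge t+t'$.
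\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recenter}]
Put $\sigma=R^{-2}$, so that $\sigma\le\eta^2$ and $\sigma/2\ge R^{-3}$. Lemma~\ref{lem:soa}(a) at scale $6\eta$ gives $U$ and $c$ with
\[
\mu(U)\ge R^{-3D},\qquad\mu_U\{f:|f(x)-c(x)|\ge6\eta\}\le\sigma\quad\text{for all }x.
\]
Define $\mathtt{Recenter}(\mu,R)$ to be the mean $g'$ of $\mu_U$. We have $\|g'-c\|_\infty\le6\eta+2\sigma\le8\eta$, so $\mu_U$ satisfies (C1) for $g'$, radius $14\eta=\rho$, and $\sigma$. Also $\mathrm{Var}_{\mu_U}(f(x))\le36\eta^2+4\sigma\le72\eta^2$. The law of total variance gives $g'\in\cM_{j+1}$.

Since $R^{1-K}=\sigma R^{-3D}$, every set $W$ with $\mu_U(W)>\sigma$ has $\mu(W)>R^{1-K}$. This proves (C2) for $\mu_U$. Under the additional assumption it also shows that $\mu_U\{f:|f(x)-g(x)|>r\}\le\sigma$ for each $x$. Hence $\|g'-g\|_\infty\le r+2\sigma\le r+\rho$.
\end{proof}

\section{Proofs for the \texttt{BuildTower} algorithm (Section \ref{sec:tower})}

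\begin{proof}[Proof of Lemma \ref{lem:tower}]
We use induction on $a+b$. Level $0$ is always certified by point masses.

\emph{Step 1 of the algorithm.} If $|G|=R^K$, a subset of uniform mass above $R^{1-K}$ has more than $R\ge T$ elements. Since $G$ is spaced, these are pairwise $\Delta$-separated as singletons. So Lemma~\ref{lem:recenter} applies with $t=1$ and $\theta=\Delta$. It gives a function in $\conv G\cap\cM_{A-a+1}$ that is $(1,\Delta,\rho,R^{-2})$-certified. Thus $(\cG,\cG')$ is a tower of height $1$ and width $R^K\le R^{K^b}$. This settles the case $a=0$.

\emph{The lower part.} Let $a\ge1$ and $p_1=\binom{a+b-1}{a}$. We claim that the lower part has the following properties.
\begin{enumerate}
\item[(i)] It has height $p_1$, and each of its steps has the tower property with width $R^{K^b}$ and distance $2\Delta$.
\item[(ii)] Its levels below $p_1$ are certified as the lemma requires.
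\item[(iii)] Its top level $\cG'$ lies in $\cM_{A-a+1}\cap\conv\cG$ and consists of $(p_1,\Delta-2a\rho,\rho,R^{-2})$-certified functions.
\end{enumerate}
For $b=1$ this was just shown. For $b\ge2$, the recursive call has height $p_1$ and width $(R^K)^{K^{b-1}}=R^{K^b}$. Its certificates have last parameter $(a+1)R^{-K}\le R^{1-K}$. This gives (ii), and Lemma~\ref{lem:recenter} gives (iii). The last step of the recursive call has distance $0$, and recentering moves each top function by at most $(a+2)\rho\le3A\rho\le2\Delta$. This gives (i).

\emph{The upper part.} By (iii), the inductive hypothesis applies to the call in step 3. It returns a tower over $\cG'$ of width $R^{K^b}$ and height $p_2=\binom{a+b-1}{a-1}\ge1$. The concatenation is therefore a tower over $\cG$ of height $p_1+p_2=\binom{a+b}{a}$.

A function at level $p_1+i$ is $(i,\Delta-2(a-1)\rho,a\rho,a/R)$-certified over $\cG'$. By (iii) and Lemma~\ref{lem:stack}, it is
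\[
\Big(p_1+i,\ \Delta-2a\rho,\ (a+1)\rho,\ \frac aR+\frac{iT+1}{R^2}\Big)\text{-certified over }\cG.
\]
Finally $i<P$, so $iT+1\le PT\le R$, and the last parameter is at most $(a+1)/R$.
\end{proof}

\section{Proofs for the \texttt{TowerLearn} algorithm (Section \ref{sec:learn})}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $M=R^{K^B}$. The infimum $q_S^*$ is finite because $L_S$ is Lipschitz on a bounded set. So $\cC(S)$ is nonempty.

\emph{There are few candidates.} Suppose $\cC(S)$ contains $M$ pairs from one level $i$. Their functions form a spaced set $G$, and $L_S\le q_S^*+\Delta+5\Delta i$ on $\conv G$ by convexity. Some member of $\cF_{i+1}$ is within $2\Delta$ of a point of $\conv G$. Since $\cF_P=\emptyset$, we have $i+1<P$. By maximality of $\cC_{i+1}$, some $g\in\cC_{i+1}$ is within $3\Delta$ of that point. Then
\[
q_S(g,i+1)\le q_S^*+\Delta+3\Delta-5\Delta<q_S^*,
\]
a contradiction. Hence $|\cC(S)|<PM$, and $q_S^*$ is attained.

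\emph{Accuracy.} Maximality of $\cC_0$ gives $q_S^*\le\inf_\cH L_S+\Delta$. Therefore
\[
L_S(\hat g)\le q_S^*+\Delta+5\Delta(P-1)\le\inf_\cH L_S+5P\Delta.
\]

\emph{Privacy.} Let $S,S'$ be neighbors, with output distributions $p,p'$ and normalizing constants $Z,Z'$ in step 3. Put $I=\cC(S)\cap\cC(S')$. By \eqref{eq:N}, $4/N\le\Delta/2$. So each pair in $\cC(S)\setminus I$ has $q_S>q_S^*+\Delta/2$, and
\[
1-p(I)\le PMe^{-\ep N\Delta/8}\le\delta/2.
\]
The same bound holds for $p'$.

Each unnormalized weight changes by a factor of at most $e^{\ep/2}$ between $S$ and $S'$. Summing over $I$ gives $Z\ge e^{-\ep/2}(1-\delta/2)Z'$. Hence $(1-\delta/2)p(c)\le e^\ep p'(c)$ for all $c\in I$. For any event $\mathcal E$,
\[
p(\mathcal E)\le\delta+(1-\delta/2)\,p(\mathcal E\cap I)\le\delta+e^\ep p'(\mathcal E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Step 4 is post-processing, so privacy follows from Lemma~\ref{lem:min}. By that lemma, \eqref{eq:uc} and Lemma~\ref{lem:soa}(c), with probability at least $1-\beta/2$,
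\[
\err_Q(\hat g)\le\inf_\cH\err_Q+5P\Delta+4\eta+16\sqrt{d\ln(2n+1)/n}+3\sqrt{\ln(4/\beta)/n}.
\]
Condition on $(\hat g,\hat\imath)$, and let
\[
W:=\E_{(x,y)\sim Q}\big(|\hat h(x)-\hat g(x)|-(A+1)\rho\big)_+.
\]
By (C1), $\E W\le2(A+1)/R\le\eta\beta/2$. Markov's inequality gives $W\le\eta$ with probability at least $1-\beta/2$. In that case $\err_Q(\hat h)-\err_Q(\hat g)\le(A+1)\rho+\eta\le\Delta$. Finally, $4\eta+\Delta\le2\Delta\le P\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Take $\gamma=\eta$, $A=2$, and the least $B\ge1$ with $\binom{B+2}2>k$. Then $B=O(\sqrt{k+1})$, $P\le3(k+1)$, $\Delta=57\eta$ and $K=(d+2)^{O(1)}$. Since $k\le d$, the stated $n$ satisfies \eqref{eq:N}. It also makes the last two terms in Theorem~\ref{thm:main} $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Write $x^*(h)=h(x)$ and $\cU=\cH^*\cup(-\cH^*)$. By Lemma~\ref{lem:br}(a) and (b), $\br_\eta(\cU)\le k^*$ and $\sfat_\eta(\cU)<\infty$. So Lemma~\ref{lem:min} applies to the class $\cU$. With the parameters of the preceding proof, its error is some $\alpha=O(\eta(k^*+1))$.

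Let $\mathcal K$ be the pointwise closure of $\conv\cH$, which is compact and convex. For a finite sum $u=\sum_ic_ix_i^*$ and $g\in\mathcal K$, put $\langle u,g\rangle=\sum_ic_ig(x_i)$. We have $|\langle u,g\rangle|\le\|u\|_\infty$, so this does not depend on the representation of $u$.

\emph{An online strategy.} We claim that there is a deterministic rule choosing $g_t\in\mathcal K$ from $u_1,\dots,u_{t-1}\in\conv\cU$ such that
\begin{equation}\label{eq:regret}
\sum_{t\le m}\big(\langle u_t,F\rangle-\langle u_t,g_t\rangle\big)\le2m\Rad_m(\cH)\quad\text{for all }F\in\conv\cH.
\end{equation}
This is the relaxation argument of \cite{RSS12}. Consider the convex functions
\[
\Phi_j(z)=\sup_\bx\E_\omega\sup_{h\in\cH}\Big[z(h)+2\sum_{t\le j}\omega_th(\bx_t(\omega))\Big].
\]
Let $u,u'$ be independent draws from a distribution on $\cU$ with mean $\bar u$, and let $\sigma$ be a uniform sign. By convexity and symmetry,
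\[
\E\Phi_{j-1}(z+u)-\max_{g\in\mathcal K}\langle\bar u,g\rangle\le\E\Phi_{j-1}(z+\sigma(u-u'))\le\E\Phi_{j-1}(z+2\sigma u)\le\Phi_j(z).
\]
Apply the minimax theorem to each finite subset of $\cU$, and then use compactness of $\mathcal K$. This gives one $g\in\mathcal K$ with $\Phi_{j-1}(z+u)-\langle u,g\rangle\le\Phi_j(z)$ for all $u\in\cU$. By convexity the same holds on $\conv\cU$. Let $g_t$ be this function for $z=\sum_{s<t}u_s$ and $j=m-t+1$. Telescoping gives \eqref{eq:regret}.

\emph{The learner.} By Lemma~\ref{lem:soa}(c), fix $m$ with $\Rad_m(\cH)\le2\eta$. Take an integer $N=O_{\cH,\eta}(\ep^{-1}\log(2/\delta))$ satisfying \eqref{eq:N} for $\cU$ with privacy parameters $(\ep/m,\delta/m)$. Split the sample into $N$ blocks of size $O_{\cH,\eta}(\log(2N/\beta))$. On each block choose, by a fixed rule, an $\eta$-approximate empirical risk minimizer in $\cH$. Let $F$ be their average.

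By \eqref{eq:uc}, a union bound and convexity, $F$ has excess error $O(\eta)$ with probability $1-\beta$. Changing one example moves $F$ by at most $2/N$ in the supremum norm.

In round $t\le m$, obtain $u_t\in\conv\cU$ from Lemma~\ref{lem:min} with the objective $L_S(u)=\frac12(\langle u,g_t\rangle-\langle u,F\rangle)$. This objective is linear and $1$-Lipschitz, has sensitivity at most $1/N$, and has infimum $-\frac12\|F-g_t\|_\infty$ over $\cU$. Hence
\[
\langle u_t,F\rangle-\langle u_t,g_t\rangle\ge\|F-g_t\|_\infty-2\alpha.
\]
Output $\bar g=\frac1m\sum_tg_t$. By \eqref{eq:regret}, $\|F-\bar g\|_\infty\le2\alpha+4\eta$, which gives the error bound. The output is a function of $u_1,\dots,u_m$, so it is $(\ep,\delta)$-differentially private by basic adaptive composition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:growth}]
For the first condition, choose $\eta$ so that $\eta(\br_\eta(\cH)+1)$ is as small as required. Choose $T$ attaining $\br_\eta(\cH)$, and apply Theorem~\ref{thm:intro}. The second condition implies the first by Lemma~\ref{lem:br}(c). The third follows in the same way from Theorem~\ref{thm:dual}.
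\end{proof}

\section{Proof of Theorem \ref{thm:sep}: the separation}

\paragraph{The class}
There is one finite component for each integer $L\ge2$. Put
\[
\eta_L=\frac1{16L},\qquad d_L=\lceil\phi(\eta_{L+1})\rceil,\qquad s_L=\eta_L^{-1}(2/\eta_L)^{d_L},
\]
and choose an even integer $q=q_L>4^{L+1}L^2s_L$. Let $\Sigma$ be the set of maps $\sigma:[q]\to\{\pm1\}$ with sum zero, and let $V=[L]^\Sigma$. An \emph{edge in direction $\sigma$} is a set of $L$ vertices of $V$ that differ only in coordinate $\sigma$. Each vertex lies in exactly one edge of each direction, and distinct edges share at most one vertex.

Hypotheses are indexed by $z\in[q]^V$. A \emph{cell} is the set of all $z$ with prescribed values outside some edge. A \emph{fiber at $v$} is the set of all $z$ with prescribed values outside the vertex $v$. The domain $\cX$ consists of the cells of all components. For a cell $x$ whose edge $I$ has direction $\sigma$, define
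\[
h_z(x)=\frac1L\sum_{v\in I}\sigma(z_v)\quad\text{if }z\in x.
\]
Set $h_z(x)=0$ for all other $z$, including those of other components.

Two distinct cells intersect in a subset of a fiber. A cell either contains a given fiber or meets it in at most one index. If $x$ contains a fiber, then $h_z(x)$ varies by at most $2/L$ on that fiber.

\paragraph{The branching dimension is at most 3}
Fix $\eta$. Take $T>2/\eta+1$ that also exceeds $q_L$ for every $L\le2/\eta$. We identify sets of indices with the corresponding subclasses. If two sets are $\eta$-separated at $x$, then $h_z(x)$ is nonzero throughout one of them, so that set lies in the cell $x$.

First, a subset of a fiber has $\br_{\eta,T}\le1$. If $L\le2/\eta$, it has fewer than $T$ elements. Otherwise, two nonempty subsets of it can be separated only at a cell that does not contain the fiber, and then one of them is a singleton.

Next, a subset of a cell $x$ has $\br_{\eta,T}\le2$. Among $T$ pairwise separated nonempty subsets, some pair is not separated at $x$, because $T>2/\eta+1$. One set of that pair lies in a second cell, and hence in a fiber.

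Finally, one of any two separated subsets of the whole class lies in a cell. So $\br_{\eta,T}(\cH)\le3$.

\paragraph{Every approximation has large dimension}
It suffices to show that $\sfat_{\eta_L}(\cG)>d_L$ for every $L\ge2$. Indeed, this gives $\sfat_\eta(\cG)>d_L\ge\phi(\eta)$ for all $\eta\in(\eta_{L+1},\eta_L]$. Suppose instead that $\sfat_{\eta_L}(\cG)\le d_L$. Work in component $L$, and fix $g_z\in\cG$ with $\|g_z-h_z\|_\infty\le1/2$.

Let $\Gamma=\{z^1,\dots,z^q\}$ be a fiber at $v$, ordered so that $z^j_v=j$. For $\sigma\in\Sigma$, let $x(\Gamma,\sigma)$ be the unique cell of direction $\sigma$ that contains $\Gamma$. Put
\[
\operatorname{cor}(\Gamma,\sigma)=\frac1q\sum_{j\le q}\sigma(j)\,g_{z^j}(x(\Gamma,\sigma)).
\]

We first bound this correlation. While at least $\eta_Lq$ indices of $[q]$ remain, apply Lemma~\ref{lem:soa}(a) with $\tau=\eta_L$ to the law of $g_{z^j}$ for a uniform remaining $j$. Remove the resulting block $J$ of indices. Each block has at least $q/s_L$ elements, so there are at most $s_L$ blocks. The blocks do not depend on $\sigma$.

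At any point $x$, the values $g_{z^j}(x)$ with $j\in J$ are at average distance at most $3\eta_L$ from a single number in $[-1,1]$. The leftover indices contribute at most $\eta_L$ to the correlation. Therefore
\[
|\operatorname{cor}(\Gamma,\sigma)|\le4\eta_L+e(\Gamma,\sigma),\qquad e(\Gamma,\sigma):=\frac1q\sum_J\Big|\sum_{j\in J}\sigma(j)\Big|.
\]
The coordinates of a uniform $\sigma\in\Sigma$ have mean zero and negative pairwise correlations. So for every $\Gamma$,
\begin{equation}\label{eq:e}
\E_\sigma e(\Gamma,\sigma)\le\frac1q\sum_J\sqrt{|J|}\le\sqrt{s_L/q}.
\end{equation}

Now fix a cell $x$ with edge $\{v_1,\dots,v_L\}$ and direction $\sigma$. For $0\le i\le L$, let $m_i$ be the average of $g_z(x)$ over those $z\in x$ that have $\sigma(z_{v_l})=1$ for $l\le i$ and $\sigma(z_{v_l})=-1$ for $l>i$. Then $m_L\ge1/2$ and $m_0\le-1/2$.

The difference $m_i-m_{i-1}$ is twice the average of $\operatorname{cor}(\Gamma,\sigma)$ over those fibers $\Gamma\subset x$ at $v_i$ whose other $L-1$ signs are as prescribed. These form a $2^{1-L}$ fraction of the fibers in $x$ at $v_i$. Summing over $i$ gives
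\[
1\le m_L-m_0\le8L\eta_L+2^LL\cdot\E_{\Gamma\subset x}\,e(\Gamma,\sigma),
\]
where $\Gamma$ is uniform among the fibers contained in $x$.

Average this inequality over the cells $x$. All cells contain the same number of fibers, and the pairs $(x,\Gamma)$ with $\Gamma\subset x$ correspond bijectively to the pairs $(\Gamma,\sigma)$. Since $8L\eta_L=1/2$, inequality \eqref{eq:e} yields $1/2\le2^LL\sqrt{s_L/q}$. This contradicts the choice of $q$.\qed

\end{document}
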